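# Power-law errors and almost sure divergence of proximal observers on integrating systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal observers, which include the Huber-clipped Kalman filter, resist outliers by limiting their response to large innovations. We determine the cost of this protection for single-output linear systems with $d$ integrators, arbitrary stable dynamics and Gaussian process noise. For $d=1$ the error has exponential moments. For $d=2$, which includes the constant-velocity model, one explicit number $\kappa$ decides the outcome. The error diverges almost surely if $\kappa<-1$, is null recurrent if $-1\le\kappa\le0$, and has a limit law with tail asymptotic to $Cr^{-\kappa}$ if $\kappa>0$. For $d\ge3$ it diverges almost surely, even for unbounded influence functions such as those of the losses $|r|^p$, $1<p<2$. With two integrators, an attacker can force divergence under any dwell-time constraint. In particular, the clipped Kalman filter with the customary threshold $1.345$ can have infinite mean-square error on its own Gaussian model.

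## 1 Introduction

A recursive state estimator is commonly protected against faulty or attacked sensors by limiting the correction that one measurement can cause. Bako, Nadri, Andrieu and Zhang [1] organized such estimators into the family of *proximal observers*, whose update minimizes a convex loss of the residual plus a quadratic distance to the prediction. They prove convergence in the absence of noise. For exponentially stable plants they also prove an error bound independent of the size of the outliers, and they leave a fuller performance analysis open. Many of the main applications, however, involve plants that are not stable: tracking models, local linear trends and ARIMA models all contain integrators.

Earlier work bearing on this case falls into three groups. The first designs robust filters, from Masreliez and Martin [2] to the convex formulations in [3, 4]. The available guarantees concern the influence of one observation [5], use adaptive saturation levels and depend on the size of the disturbance [6, 7], or require a power-bounded transition matrix [8], which excludes a double integrator.

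The second group studies the dual problem of saturated control. Fuller [9] and Sussmann and Yang [10] showed that saturated linear feedback cannot globally stabilize a continuous-time chain of three or more integrators. For the continuous-time double integrator, Chitour [11] treats $L^p$ disturbances, and Stoorvogel and Saberi [12] seek linear gains that keep the variance bounded. The latter is the closest problem to ours.

The third group is probabilistic. It contains Lamperti's criteria for processes with asymptotically zero drift [13], the associated power laws [14], and Hairer's analysis of an oscillator chain whose ergodic behavior depends on the noise intensity [15].

The current paper finds the long-run behavior of constant-weight proximal observers as a function of the number $d$ of integrators.

- **Two integrators (Theorem 1).** We obtain the exact phase diagram, including its boundary cases, and the exact tail of the limit law. The $p$-th moment of the error stays bounded if and only if $p<\kappa$. The exponent depends on the loss only through its limiting slope.
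- **Three or more integrators (Theorem 2).** Every subquadratic loss leads to almost sure divergence from every initial condition, without any outliers.
- **Attacks (Theorem 3).** With two integrators and a saturating loss, no dwell time between impulses gives security.

To our knowledge these are the first exact stochastic stability thresholds for such filters. Theorem 1 combines energy averaging with Lamperti's test functions. Its main difficulty is that sampling changes the energy by an amount of the same order as the dissipation, so that the exponent depends on an equidistribution property of zero crossings. Theorem 2 carries the expansion mechanism of [9, 10] over to noisy sampled systems and unbounded nonlinearities.

### 1.1 Outline of the paper

Section 2 states the problem. Section 3 treats one, two and more integrators, and then attacks. Section 4 evaluates the exponent for standard filters. Two technical lemmas are proved in the appendices.

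### 1.2 Notation

We write $\Delta s_t=s_{t+1}-s_t$, and $\operatorname{frac}$ denotes the fractional part. The function $\operatorname{Sat}_k$ is the projection onto $[-k,k]$. The letter $C$ denotes positive constants that may change from line to line.

For a large parameter $R$, a bound $\tilde O(\cdot)$ holds up to a power of $\log R$, and $O(R^{-\infty})$ means $O(R^{-N})$ for every $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(R^{-\infty})$. All bounds are uniform over the initial states under consideration.

### 1.3 Mathematical preliminaries

Let $\{e_t\}$ be a Feller Markov chain on $\mathbb R^n$ such that
$$\mathbb P_e(e_N\in B)>0\quad\text{for all } e,\ \text{all } N\ge n,\ \text{and all } B \text{ of positive Lebesgue measure.}\tag{1}$$
It is irreducible and aperiodic, and compact sets are petite [16, Thm 6.0.1]. We use two consequences.

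**(M1)** If $\mathbb P_e(\|e_t\|\to\infty)=0$ for all $e$, then the chain is Harris recurrent [16, Thm 9.0.2].

**(M2)** Let $\tau_{\mathcal C}$ be the first return time to a compact set $\mathcal C$, and let $p\ge0$. Suppose that $\mathbb E_e\sum_{t<\tau_{\mathcal C}}(1+\|e_t\|^p)$ is finite for all $e$ and bounded on $\mathcal C$. Then the law of $e_t$ converges in total variation to the unique invariant probability, and $\mathbb E_e\|e_t\|^p$ has a finite limit [16, Thm 14.0.1].

## 2 Secure state estimation problem

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R$. Known inputs cancel from the error and are omitted.

Given $W\succ0$ and an even, nonconstant convex loss $\psi$, the proximal observer of [1] is
$$\hat x_{t|t-1}=A\hat x_{t-1},\qquad 
\hat x_t=\arg\min_x\Big[\tfrac12\|W^{-1}(x-\hat x_{t|t-1})\|^2+\psi(y_t-c^\top x)\Big].$$
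The optimality condition gives
$$\hat x_t=\hat x_{t|t-1}+L\varphi(y_t-c^\top\hat x_{t|t-1}),\qquad L=W^2c,$$
where $\varphi(r)$ is the unique solution of $\varphi\in\partial\psi(r-\|Wc\|^2\varphi)$. This *influence function* is odd, nondecreasing and Lipschitz. The prediction error $e_t=x_t-\hat x_{t|t-1}$ obeys
$$e_{t+1}=Ae_t-AL\xi_t+w_t,\qquad \xi_t=\varphi(s_t+v_t),\qquad s_t=c^\top e_t.\tag{2}$$

**Definition 1.** The loss is *subquadratic* if $\varphi(r)=o(r)$ and $\varphi(2r)=O(\varphi(r))$ as $r\to+\infty$. It is *saturating with slope* $\ell>0$ if $\varphi(r)=\ell+O(r^{-1/2})$.

All five losses of [1] (absolute value, Lasso-type, Huber, Log-abs and Vapnik) are saturating. For a saturating loss, the filtered error $x_t-\hat x_t$ differs from $e_t$ by a bounded amount. Saturating losses and the losses $|r|^p$, $1<p<2$, are subquadratic. Every loss below is subquadratic.

**Assumptions.**

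**A.1** The pair $(A,c^\top)$ is detectable. The number $1$ is an eigenvalue of $A$ of algebraic multiplicity $d\ge1$, and all other eigenvalues lie in the open unit disc.

**A.2** The sequences $\{w_t\}$ and $\{v_t\}$ are i.i.d. and mutually independent. We have $w_t\sim\mathcal N(0,Q)$ with $(A,Q^{1/2})$ controllable. The variable $v_t$ equals $+\infty$ or $-\infty$ with probability $\varepsilon/2$ each, where $0\le\varepsilon<1$. Otherwise it is drawn from an arbitrary law with a finite moment of order $1/2$.

Infinite values represent outliers that always saturate the update. They are allowed only for saturating losses, with $\varphi(\pm\infty)=\pm\ell$. Gaussian, contaminated Gaussian and Cauchy measurement noise all have $\varepsilon=0$.

The weight enters the results through the expansion
$$G(\sigma)=c^\top(\exp(\sigma)I-A)^{-1}AL=a\sigma^{-d}+b\sigma^{1-d}+O(\sigma^{2-d}),\qquad\sigma\to0 .\tag{3}$$

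**A.3** The leading coefficient satisfies $a>0$.

This only discards weights that already fail for linear updates. Indeed, if $a\le0$ and $\gamma>0$, the characteristic polynomial of $A-\gamma ALc^\top$ is nonpositive at $1$, so it has a root in $[1,\infty)$. Assumptions A.1–A.3 hold throughout.

**Problem.** Determine when (2) has a stationary regime, and which moments of the error remain bounded.

Let $\Pi$ be the spectral projection of $A$ for the eigenvalue $1$. For a vector $e$, put $e^{(j)}=c^\top(A-I)^j\Pi e$ and $z=(I-\Pi)e$. By detectability, $(e^{(0)},\dots,e^{(d-1)},z)$ are coordinates on $\mathbb R^n$, and $e^{(d)}=0$. With $l_j=(AL)^{(j)}$,
$$\Delta e^{(j)}_t=e^{(j+1)}_t-l_j\xi_t+w_t^{(j)},\qquad s_t=e_t^{(0)}+c^\top z_t .\tag{4}$$
Here $a=l_{d-1}$, and $b=l_0-l_1$ when $d=2$. For a suitable norm and some $\varrho<1$,
$$\|z_{t+1}\|_*\le\varrho\|z_t\|_*+C(|\xi_t|+\|w_t\|).\tag{5}$$

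**Lemma 1.** *The chain (2) is Feller and satisfies (1). If $\mathbb P_e(\|e_t\|\to\infty)\ge1/2$ on a nonempty open set, then $\|e_t\|\to\infty$ almost surely from every initial state.*

*Proof.* The Feller property follows from the continuity of $\varphi$. Fix $e_0$ and the $v_t$, and write $w_t=Q^{1/2}\omega_t$ with standard Gaussian $\omega_t$. The map $\omega\mapsto e_N$ is Lipschitz and equals $\Gamma\omega+o(\|\omega\|)$, with $\Gamma$ surjective. By Brouwer's theorem, its restriction to any translate of $(\ker\Gamma)^\perp$ is onto. Lipschitz maps between $n$-dimensional spaces preserve null sets, so the preimage of $B$ has positive measure in each translate. Fubini's theorem gives (1).

The probability of being in the given open set at time $n$ is positive and lower semicontinuous in $e_0$. Hence $h(e)=\mathbb P_e(\|e_t\|\to\infty)$ is bounded away from zero on compact sets. By Lévy's zero–one law, $h(e_t)\to0$ almost surely on the event of nondivergence. On that event some compact set is visited infinitely often, so the event is null. ∎

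## 3 Stability of proximal robust observers

### 3.1 Stability analysis: one integrator

The first case is standard and serves as a reference.

**Proposition 1.** *If $d=1$ and the loss is saturating, then $\sup_t\mathbb E\exp(\theta\|e_t\|)<\infty$ for some $\theta>0$.*

*Proof.* Let $U=|e^{(0)}|+\delta\|z\|_*$. By (5), $\Delta U_t$ is at most
$$\Delta|e_t^{(0)}|+\delta\big[C(1+\|w_t\|)-(1-\varrho)\min(\|z_t\|_*,M)\big].$$
The conditional mean of the first term is bounded. It tends to $-a\ell(1-\varepsilon)$ as $|e^{(0)}_t|\to\infty$ with $z_t$ bounded. Take $\delta$ small and then $M$ large. The displayed variable then has a uniformly negative mean outside a compact set, and it has uniform exponential moments. Thus $\exp(\theta U)$ satisfies a geometric drift inequality for small $\theta$. ∎

### 3.2 Stability analysis: two integrators

Let $d=2$ and let the loss be saturating. Put $q=\operatorname{Var}w_t^{(1)}$, which is positive by controllability, and define
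$$q_\varepsilon=q+a^2\ell^2\varepsilon(2-\varepsilon),\qquad
\boxed{\ \kappa=\frac{3ab\,\ell^2(1-\varepsilon)^2}{q_\varepsilon}-\frac32\ }\tag{6}$$
Only the product $L\varphi$ matters, so in this subsection we rescale to $\ell(1-\varepsilon)=1$. Then $q_\varepsilon/2-ab=-\kappa q_\varepsilon/3$.

The mean influence $f(s)=\mathbb E\varphi(s+v_t)$ is continuous and nondecreasing, with $f(s)=\operatorname{sign}s+O(|s|^{-1/2})$. Let $F$ be a primitive of $f$ with $aF\ge2$. It satisfies $F(s)=|s|+O(1+|s|^{1/2})$. We introduce the velocity error and the energy
$$u_t=e^{(1)}_t,\qquad H_t=H(e_t)=\tfrac12u_t^2+aF(s_t).$$

With $f_t=f(s_t)$, equation (4) becomes
$$\Delta u_t=-af_t+m_t,\qquad \Delta s_t=u_t-(a+b)f_t+m'_t+c^\top\Delta z_t .\tag{7}$$
Here $m_t$ and $m_t'$ are martingale differences, each the sum of a Gaussian term and an independent bounded term. The conditional variance of $m_t$ is $q_\varepsilon+O((1+|s_t|)^{-1/2})$.

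Set $D_t=F(s_{t+1})-F(s_t)-f_t\Delta s_t$. Direct expansion and convexity give
$$\Delta H_t=u_tm_t+\tfrac12(\Delta u_t)^2+af_t(\Delta s_t-u_t)+aD_t,\tag{8}$$
$$0\le D_t\le\Delta f_t\,\Delta s_t=\Delta(f_tu_t)-f_t\Delta u_t+\Delta f_t\,(\Delta s_t-u_{t+1}).\tag{9}$$

Since $\xi_t$ is bounded, every moment of $e_t$ grows at most polynomially in $t$ and $\|e_0\|$. Events of probability $O(R^{-\infty})$ therefore contribute $O(R^{-\infty})$ to the expectations below.

**Lemma 2.** *Let $H_0\le R^2/2$ and $\|z_0\|\le\log^2R$. With overwhelming probability, for all $t\le2R^{1.02}$, the quantities $z_t$, $\Delta u_t$ and $\Delta s_t-u_t$ are $\tilde O(1)$, and*
$$H_t-H_0=\sum_{j<t}u_jm_j+\tilde O(R+t),\qquad |H_t-H_0|\le R^{1.52}.\tag{10}$$

*Proof.* We have $\|w_t\|\le\log R$ on the whole interval w.o.p. The first assertion follows from (5) and (7).

As long as $|u_j|\le2R$ for $j<t$, summing (8) and (9) gives the equality in (10). By the sub-Gaussian martingale inequality, the partial sums of $u_jm_j\mathbf 1\{|u_j|\le2R\}$ are $\tilde O(R^{1.51})$ w.o.p. This gives the inequality in (10) at time $t$. Hence $|u_t|\le2R$, and induction completes the proof. ∎

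At speed $u_t\approx R$, the term $D_t$ is of order $R$ at a zero crossing of $s_t$. This is comparable to the dissipation between two crossings. Its value depends on where the crossing falls between sampling instants, which the next lemma controls. The proof is in Appendix A.

**Lemma 3.** *Suppose that $s_0=\pm R^{1.7}+O(R)$, $u_0=\mp R+O(R^{0.7})$ and $z_0=\tilde O(1)$. For $|x|\le R$, let $\vartheta$ be the first time at which the linear interpolation of $\{s_t\}$ equals $x$, with $\vartheta=0$ if there is none. Then*
$$\mathbb E\operatorname{frac}\vartheta=\tfrac12+O(R^{-0.05}).$$

By (5), we can fix $M$ so that the conditional mean of $\|z_t\|_*$ contracts by a fixed factor outside $\mathcal X=\{e:\|z\|_*\le M\}$. Entrance times to $\mathcal X$ then have exponential tails. The sublevel sets of $H$ in $\mathcal X$ are compact.

For a $C^3$ function $g$ of polynomial growth, put
$$\mathcal Lg(h)=\frac{q_\varepsilon}{3}\big(hg''(h)-\kappa g'(h)\big),\qquad 
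|g|_h=\sup_{[h/2,\,2h]}\big(|g'|+h|g''|+h^2|g'''|\big).$$

**Lemma 4.** *Let $H_0=R^2/2$, $\|z_0\|\le\log^2R$ and $R^{1.01}\le T\le R^{1.02}$. For each Lipschitz function $\chi$, with overwhelming probability,*
$$\frac1T\sum_{t<T}\chi(u_t/R)=\frac12\int_{-1}^1\chi+O(R^{-0.01}).\tag{11}$$
*Moreover,*
$$\mathbb Eg(H_T)-g(H_0)=T\Big[\mathcal Lg(H_0)+O\big(H_0^{-1/300}|g|_{H_0}\big)\Big]+O(R^{-\infty}).\tag{12}$$
*Formula (12) also holds with $H_\tau$ in place of $H_T$, where $\tau$ is the first time $t\ge T$ with $e_t\in\mathcal X$.*

*Proof.* **Shape of the path.** Work on the event of Lemma 2, intersected with the event that the partial sums of $m_t$ are $\tilde O(R^{0.51})$.

In the zone $|s|\le R^{1.7}$, (10) gives $|u_t|=R+O(R^{0.7})$. Thus $s_t$ passes through the zone monotonically, in $O(R^{0.7})$ steps.

During an excursion above the zone, $f_t=1+O(R^{-0.85})$. By (7), $u_t$ then decreases linearly with slope $-a$, up to an error $O(R^{0.7})$. A complete excursion takes $u_t$ from $R+O(R^{0.7})$ to $-R+O(R^{0.7})$, so it lasts $2R/a+O(R^{0.7})$ steps. Excursions below the zone are analogous, and incomplete excursions last $O(R)$ steps.

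There are therefore $O(T/R)$ passages through the zone. This proves (11), and also
$$\sum_{t<T}\big(|1-f_t^2|+|\Delta f_t|+(1+|s_t|)^{-1/2}\big)=O(TR^{-0.3}).\tag{13}$$

**First moment.** Write $D_t=\frac12\Delta f_t\Delta s_t+J_t$. From (7), (9), (13) and summation by parts of $\sum f_t\,c^\top\Delta z_t$, we obtain
$$\begin{aligned}
\mathbb E\sum(\Delta u_t)^2&=(a^2+q_\varepsilon)T+O(R),\\
\mathbb E\sum f_t(\Delta s_t-u_t)&=-(a+b)T+O(R),\\
\mathbb E\sum\Delta f_t\Delta s_t&=aT+O(R),
\end{aligned}$$
with all sums over $t<T$. Substitution in (8) gives
$$\mathbb E(H_T-H_0)=(q_\varepsilon/2-ab)T+a\,\mathbb E\sum J_t+O(R).\tag{14}$$

The term $J_t$ is the error of the trapezoidal rule for $\int_{s_t}^{s_{t+1}}f$. Integration by parts shows that $J_t=\int j_t(x)\,df(x)$. Here $j_t(x)=0$ unless the interpolated path crosses $x$ at a time $\vartheta\in[t,t+1)$, in which case
$$j_t(x)=|\Delta s_t|\big(\tfrac12-\operatorname{frac}\vartheta\big).$$

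Consider first the levels $|x|>R$. The nondecreasing function $f^>(s)=\int_{-\infty}^s\mathbf 1\{|x|>R\}\,df(x)$ is $O(R^{-1/2})$. These levels contribute at most $\sum\Delta s_t\,\Delta f^>(s_t)$ in modulus. Since $\Delta^2s_t=\tilde O(1)$, summation by parts bounds this by $\tilde O(TR^{-1/2})$.

A level $|x|\le R$ is crossed once per passage, with $|\Delta s_t|=R+O(R^{0.7})$. At a cost $O(R)$, we may count exactly those passages that begin in $(0,T)$. Their starting times are stopping times. With overwhelming probability there are at most $CT/R$ of them, and at each one the hypotheses of Lemma 3 hold. The strong Markov property gives
$$\mathbb E\sum_tj_t(x)=O(R+TR^{-0.05})=O(R).$$
Since $df$ has total mass $2$, (14) becomes
$$\mathbb E(H_T-H_0)=-\tfrac13\kappa q_\varepsilon T+O(R).$$

**Second moment.** By (11) and (13),
$$\mathbb E\Big(\sum_{t<T}u_tm_t\Big)^2=\tfrac13q_\varepsilon R^2T\,\big(1+O(R^{-0.01})\big).$$
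By (10), the same formula holds for $\mathbb E(H_T-H_0)^2$. Also $|H_T-H_0|^3\le R^{4.56}$ w.o.p. Taylor's formula now gives (12).

Finally, $\tau-T\le\log^2R$ and $H_\tau-H_T=\tilde O(R)$ w.o.p. This change is absorbed by the error term in (12). ∎

**Theorem 1 (Phase diagram and tail).** *Let $d=2$, let the loss be saturating, and define $\kappa$ by (6). For every initial error the following hold.*

*(a) If $\kappa<-1$, then $\|e_t\|\to\infty$ almost surely.*

*(b) If $-1\le\kappa\le0$, the chain is Harris recurrent but has no invariant probability.*

*(c) If $\kappa>0$, the law of $e_t$ converges in total variation to a probability $\pi$, and there is $C_\pi\in(0,\infty)$ such that*
$$\pi(\|e\|>r)\sim C_\pi r^{-\kappa}\qquad(r\to\infty).$$

*For every $p>0$, $\sup_t\mathbb E\|e_t\|^p$ is finite if and only if $p<\kappa$.*

*Proof.* We sample the chain in $\mathcal X$. After a sample with energy $H$, the next sample is the first visit to $\mathcal X$ at least $T=\lceil H^{0.5075}\rceil$ steps later. Denote the sampled energies by $H^{[k]}$. By Lemma 4, for fixed $\theta$ and $H_0\to\infty$ in $\mathcal X$,
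$$\mathbb EH_\tau^\theta-H_0^\theta=\tfrac13q_\varepsilon TH_0^{\theta-1}\big[\theta(\theta-1-\kappa)+o(1)\big].\tag{15}$$
Below, $\bar H$ is a sufficiently large constant.

**Step 1: transience.** Let $\kappa<-1$ and take $\theta\in(1+\kappa,0)$. Until the sampled energy falls below $\bar H$, the sequence $(H^{[k]})^\theta$ is a positive supermartingale. If $H_0^\theta\le\bar H^\theta/2$, this fall never occurs with probability at least $1/2$.

On that event the compensator is finite, so $\sum_k(H^{[k]})^{\theta-1}<\infty$ almost surely. In particular $H^{[k]}\to\infty$. By Lemma 2 and the conditional Borel–Cantelli lemma, $H_t\ge H^{[k]}/2$ between samples $k$ and $k+1$ for all large $k$. Thus $\|e_t\|\to\infty$ on that event, and Lemma 1 gives (a).

**Step 2: recurrence.** Let $\kappa\ge-1$ and $g(h)=\sqrt{\log h}$. Then
$$\mathcal Lg(h)\le-\frac{q_\varepsilon}{12\,h\log^{3/2}h},\qquad |g|_h=O(1/h).$$
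By (12), $g(H^{[k]})$ is a nonnegative supermartingale while $H^{[k]}>\bar H$, so almost surely it does not tend to infinity. Hence $\mathbb P(\|e_t\|\to\infty)=0$, and (M1) applies.

**Step 3: moments of order $0\le p<\kappa$.** With $\theta=1+p$, the drift in (15) is at most $-TH_0^p/C$ for $H_0>\bar H$. Since $\|e\|\le C(H+\|z\|)$, Lemma 2 gives
$$\mathbb E\sum_{t<\tau}(1+\|e_t\|^p)\le CTH_0^p .$$
Summing over the samples until $\mathcal C=\{e\in\mathcal X:H\le\bar H\}$ is reached bounds the total by $CH_0^{1+p}$. From any initial state, the first sampling interval contributes a locally bounded amount, because its length has an exponential tail. Thus (M2) applies.

In the remaining steps $\kappa$ is arbitrary. We assume that an invariant probability $\pi$ exists and let $\nu$ be the law of $H$ under $\pi$. By (5), $\pi(\|z\|>\log X)=O(X^{-\infty})$.

**Step 4: a polynomial lower bound.** Fix $N>\max(1,1+\kappa)$. By (15), for $H_0>\bar H$,
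$$\mathbb E\big[H_\tau^N;\ H_\tau\le2H_0,\ \tau\le2T\big]\ge H_0^N+1 .$$
Kill the sampled chain whenever one of the two restrictions fails. Put $V_k=((H^{[k]})^N-\bar H^N)_+$, with $V_k=0$ after killing. Stop when $V_k=0$ or $H^{[k]}>X$.

Until stopping, $V_k$ gains at least $1$ per step in conditional mean, and it never exceeds $(2X)^N$. Start in $\{e\in\mathcal X:2\bar H\le H\le3\bar H\}$, which has positive $\pi$-measure by (1). Optional stopping shows that the expected number of steps is at most $(2X)^N$, and that the probability of stopping above $X$ is at least $(2X)^{-N}$.

Each step lasts at most $X$ time units. By Markov's inequality, for large $X$,
$$\mathbb P\Big(\max_{t\le X^{2N+2}}H_t>X\Big)\ge\tfrac12(2X)^{-N}.$$
Stationarity and a union bound give
$$\nu(X,\infty)\ge X^{-3N-2}/C.\tag{16}$$

**Step 5: the tail of the energy.** For $\rho\in C_c^\infty(0,\infty)$, put
$$I_\rho(X)=\int h^\kappa\rho(h/X)\,\nu(dh).$$
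Suppose first that $\int\rho(r)\,dr/r=0$. Then $\rho(r)=r\chi'(r)$ with $\chi\in C_c^\infty(0,\infty)$. Let $g(h)=\int_0^hr^\kappa\chi(r/X)\,dr$. This function is bounded, and
$$\mathcal Lg(h)=\tfrac13q_\varepsilon h^\kappa\rho(h/X).$$

Take $T=\lceil X^{0.5075}\rceil$. By invariance, $\mathbb E_\pi[g(H_T)-g(H_0)]=0$. We may neglect initial states with $\|z\|>\log X$. For states with $H\notin[X/C,CX]$, Lemma 2 with $R^2=2\max(H,X)$ gives $g(H_T)=g(H_0)$ w.o.p. For the other states we use (12). It follows that
$$I_\rho(X)=O\big(X^{\kappa-1/300}\,\nu[X/C,CX]\big)+O(X^{-\infty}),\tag{17}$$
uniformly over bounded families of such $\rho$ with a common compact support.

Fix $\rho_0\in C_c^\infty(0,\infty)$ with $\rho_0\ge\mathbf 1_{[1,2]}$, and put $I_j=I_{\rho_0}(2^j)$. Applying (17) to $\rho_0(\cdot/2)-\rho_0$ gives
$$|I_{j+1}-I_j|\le C2^{-j/300}\sum_{|i|\le C}I_{j+i}+O\big((2^j)^{-\infty}\big).$$
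Thus a bound $I_j=O(2^{\beta j})$ implies $I_{j+1}-I_j=O(2^{(\beta-1/300)j})$. Starting from $I_j=O(2^{\kappa j})$, finitely many iterations show that $I_j$ converges.

If the limit were zero, further iterations would give $I_j=O(2^{-N'j})$ for every $N'$, contradicting (16). So the limit is positive. Since $\nu$ is finite, $I_j=o(2^{\kappa j})$, and therefore $\kappa>0$. Together with Step 2, this proves (b).

For general $\rho$ and $X\in[2^j,2^{j+1}]$, apply (17) to $\rho(2^j\,\cdot/X)$ minus the multiple of $\rho_0$ with the same integral against $dr/r$. This gives $I_\rho(X)\to C_1\int\rho(r)\,dr/r$ with $C_1>0$. Consequently, $X^\kappa$ times the law of $H/X$ converges vaguely on $(0,\infty)$ to $C_1r^{-\kappa-1}dr$. Summing over dyadic intervals also gives $\nu(X,\infty)=O(X^{-\kappa})$.

**Step 6: the tail of the error.** Put $U=u/\sqrt{2H}$. Average a test function of $(H_t/X,U_t)$ over $t<T$, and use invariance, (10) and (11). This shows that $X^\kappa$ times the law of $(H/X,U)$ converges vaguely to the product of $C_1r^{-\kappa-1}dr$ and the uniform law on $[-1,1]$.

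Let $\gamma$ be the norm of the vector with coordinates $e^{(0)}=1$, $u=0$, $z=0$. Then
$$\|e\|=\frac\gamma aH(1-U^2)+O(\sqrt H+\|z\|).$$
The bound $\nu(X,\infty)=O(X^{-\kappa})$ controls large values of $H/X$, and we obtain
$$X^\kappa\pi(\|e\|>X)\longrightarrow\frac{C_1}{\kappa}\Big(\frac\gamma a\Big)^\kappa\int_0^1(1-r^2)^\kappa\,dr .$$
Together with Step 3, this proves (c).

Step 3 bounds the moments of order $p<\kappa$. If $p\ge\kappa>0$, then $\pi$ has an infinite $p$-th moment, so $\mathbb E\|e_t\|^p\to\infty$. If $\kappa\le0$, a bounded moment would make the laws of $e_t$ tight. The Feller property would then give an invariant probability, which Step 5 excludes. ∎

### 3.3 Divergence with three or more integrators

For $d\ge3$ large oscillations are amplified at every half-cycle. The following deterministic statement is proved in Appendix B.

**Lemma 5.** *Fix $d\ge3$ and $M,\beta\ge1$. Let $\eta$ be positive on $(0,t_*)$ and satisfy there*
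$$\eta^{(d)}=-a\alpha,\qquad M^{-1}\min(\eta^\beta,1)\le\alpha\le M(1+\eta^\beta).$$
*Suppose that $\eta(0)=0$ and that $\eta'(0),\dots,\eta^{(d-1)}(0)$ are nonnegative with maximum $1$. There are positive constants $C_0,\delta_0$, depending only on $a,d,M,\beta$, such that:*

*(a) $t_*\le C_0$, and $|\eta^{(j)}|\le C_0$ on $[0,t_*]$ for $j<d$;*

*(b) if $\eta(t_*)=0$, then $\eta^{(j)}(t_*)\le-\delta_0$ for $1\le j<d$, and $|\eta'(t_*)|\ge\eta'(0)+\delta_0$.*

**Theorem 2 (Almost sure divergence).** *Let $d\ge3$ and $\varepsilon=0$. For every subquadratic loss and every initial error, $\|e_t\|\to\infty$ almost surely.*

*Proof.* For a large amplitude $Y$, define the scales
$$T=(Y/\varphi(Y))^{1/d},\qquad S_j(Y)=Y/T^j=Y^{1-j/d}\varphi(Y)^{j/d}.$$
Then $T\to\infty$ and $T\le CY^{1/d}$. By Definition 1, there are $M,\beta\ge1$ such that, for $\lambda\ge1$, $j<d$ and large $Y$,
$$1\le\frac{\varphi(\lambda Y)}{\varphi(Y)}\le M\lambda^\beta,\qquad 
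\lambda^{1/d}\le\frac{S_j(\lambda Y)}{S_j(Y)}\le M\lambda^\beta.\tag{18}$$

Take $C_0,\delta_0$ from Lemma 5. Suppose that $|e^{(j)}|/S_j(Y)\in[\delta_0/2,2C_0]$ for $1\le j<d$, and define $Y'$ by $\max_{1\le j<d}|e^{(j)}|/S_j(Y')=1$. By (18), $Y'/Y$ is bounded above and below. Hence all the ratios $|e^{(j)}|/S_j(Y')$ exceed a constant $\delta_1\in(0,1)$.

Let $E(Y,\delta)$ be the set of states with the following properties:

- the numbers $e^{(j)}/S_j(Y)$, $1\le j<d$, have a common sign, and their moduli lie in $[\delta_1,1]$ with maximum $1$;
- $|e^{(0)}|+\|z\|\le\delta Y$.

Let $\mathcal N_Y$ be the event that, for all $t\le(C_0+1)T$,
$$|v_t|\le Y^{0.9},\qquad\Big\|\sum_{i\le t}w_i\Big\|\le Y^{-1/(4d)}S_{d-1}(Y).$$
By the Markov and Kolmogorov inequalities, its complement has probability at most $C(Y^{-0.1}+Y^{-1/(2d)})$.

*Claim.* There are $\delta,Y_0$ such that the following holds on $\mathcal N_Y$ for $Y\ge Y_0$. A trajectory started in $E(Y,\delta)$ enters some $E(Y',\delta)$ within $(C_0+1)T$ steps, with $|e^{(1)}|$ multiplied by at least $1+\delta_0/2$. Meanwhile $\|e_t\|\ge\delta S_{d-1}(Y)$.

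To prove it, take any sequence of such trajectories with $\delta\to0$ and $Y\to\infty$. We may assume that the common sign is positive. Rescale time by $T$ and $e^{(j)}$ by $S_j(Y)$, and stop if a rescaled coordinate exceeds $2C_0$ in modulus.

Before stopping, $\xi_t=O(\varphi(Y))$, and (5) gives $z_t=o(Y)$. In (4), the accumulated noise is negligible after rescaling, and so are the terms $l_j\xi_t$ with $j<d-1$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to $(\eta,\dots,\eta^{(d-1)})$. The limit satisfies $\eta^{(d)}=-a\alpha$, where $\alpha$ is a weak limit of $\xi_t/\varphi(Y)$.

By (18), $\alpha$ obeys the bounds of Lemma 5 wherever $\eta>0$. Since $\eta'(0)\ge\delta_1$, that lemma shows that $\eta$ returns transversally to zero at some $t_*\le C_0$, before stopping can occur. The limiting state does not vanish on $[0,t_*]$.

The first time with $e_t^{(0)}<0$ and $e_t^{(1)}<0$ is therefore $(t_*+o(1))T$. At that time the rescaled coordinates converge to those described in Lemma 5(b). Since the sequence was arbitrary, there are $\delta$ and $Y_0$ for which all parts of the claim hold, except possibly the terminal condition $|e^{(0)}|+\|z\|\le\delta Y'$.

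For this fixed $\delta$, the terminal value of $|e^{(0)}|$ is at most one increment, which is $o(Y)$. By (5), the terminal value of $\|z\|$ is also $o(Y)$. Enlarging $Y_0$ proves the claim.

Now iterate the claim from a large initial $Y$. The successive values of $|e^{(1)}|$ grow geometrically and are lower bounds for the successive amplitudes. The failure probabilities therefore sum to less than $1/2$. So $\|e_t\|\to\infty$ with probability at least $1/2$ from every point of $\bigcup_{Y\ge Y_1}E(Y,\delta)$, for large $Y_1$. This set has nonempty interior, and Lemma 1 applies. ∎

### 3.4 Robustness to impulsive measurement noise

Formula (6) gives the exact tolerable rate of saturating outliers with random signs. If an attacker chooses the signs, no positive rate is tolerable. We use the dwell-time constraint from the experiments of [1].

**Theorem 3.** *Let $d=2$, $\varepsilon=0$, and let the loss be saturating. Fix any integer $N\ge3$. Suppose that at the multiples of $N$ the measurement is replaced by $c^\top\hat x_{t|t-1}-e_t^{(1)}$. Then $\|e_t\|\to\infty$ almost surely from every initial error.*

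*Proof.* At attacked times, $\xi_t=\varphi(-e_t^{(1)})$. This is bounded and Lipschitz in $e_t$, so the proof of Lemma 1 applies to the resulting $N$-periodic chain.

Repeat the proof of Theorem 2 with $d=2$. While it is positive, the limiting path satisfies
$$\eta''=-a\big(1-\tfrac1N\big)+\tfrac aN\operatorname{sign}\eta',\qquad\eta(0)=0,\quad\eta'(0)=1.$$
It rises with deceleration $a(1-2/N)$ and falls with acceleration $a$. It therefore returns to zero at a fixed time with speed $(1-2/N)^{-1/2}>1$. This replaces Lemma 5, and the rest of the proof is unchanged. ∎

## 4 Some special cases

### 4.1 The constant-velocity model

Let
$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad c=\begin{pmatrix}1\\0\end{pmatrix},\qquad L=\begin{pmatrix}L_1\\L_2\end{pmatrix},\qquad\varepsilon=0.$$
Then $a=L_2$, $b=L_1$ and $q=Q_{22}$. One measurement moves the position estimate by at most $\iota_1=\ell L_1$ and the velocity estimate by at most $\iota_2=\ell L_2$. Theorem 1 gives $\kappa=3\iota_1\iota_2/q-3/2$, and hence the following classification for all five losses of [1].

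| $\iota_1\iota_2/q$ | Behavior of the error |
|---|---|
| $(0,\,1/6)$ | almost sure divergence |
| $[1/6,\,1/2]$ | null recurrence |
| $(1/2,\,7/6]$ | limit law with infinite second moment |
| $(7/6,\,\infty)$ | bounded mean square, with a power-law tail |

So the influence of a measurement cannot be reduced below a level set by the process noise without losing stability. The table applies axis by axis to the component-wise observer of [1] when the model and the weight decouple the axes.

### 4.2 The clipped Kalman filter

Let $P$ be the steady-state prediction covariance of the Kalman filter for a nominal measurement variance $\sigma_v^2>0$. Put $S=c^\top Pc+\sigma_v^2$ and $K=Pc/S$. With $W^2=P$ and a suitable Huber loss, the proximal observer is
$$\hat x_t=\hat x_{t|t-1}+K\operatorname{Sat}_{k\sqrt S}\big(y_t-c^\top\hat x_{t|t-1}\big).\tag{19}$$
It clips the innovation at $k$ standard deviations. Up to the parametrization of the threshold, it is also the single-step steady-state filter of [4].

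**Corollary 1.** *Let $d=2$. Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $A-AKc^\top$, and let $\lambda_1,\dots,\lambda_{n-2}$ be the stable eigenvalues of $A$. Then Theorem 1 applies to (19), with*
$$\kappa=\frac{3k^2\mu(1-\varepsilon)^2}{1+k^2\varepsilon(2-\varepsilon)}-\frac32,\qquad
\mu=\sum_j\frac1{1-\theta_j}-\sum_j\frac1{1-\lambda_j}-1 .$$

*Proof.* Here $L=SK$ and $\ell=k/\sqrt S$. Assumption A.3 holds because the Kalman filter is stable. For $\zeta=\exp(\sigma)$ on the unit circle, the spectral factorization identity [17] reads
$$S\,|1+G(\sigma)/S|^2=\sigma_v^2+c^\top(\zeta I-A)^{-1}Q(\bar\zeta I-A^\top)^{-1}c .$$
Letting $\zeta\to1$ gives $a^2=Sq$, so $a^2\ell^2=k^2q$. Also,
$$1+G(\sigma)/S=\frac{\prod_j(\zeta-\theta_j)}{(\zeta-1)^2\prod_j(\zeta-\lambda_j)}.$$
Multiplying by $\sigma^2$ and taking the logarithmic derivative at $\sigma=0$ gives $b/a=\mu$. Substitution in (6) completes the proof. ∎

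**White acceleration.** In the constant-velocity model, let $Q=\sigma_w^2gg^\top$ with $g=(1/2,1)^\top$, and put $\Lambda=\sigma_w/\sigma_v$. The gains are $K_1=1-r^2$ and $K_2=2(1-r)^2$, where $r\in(0,1)$ solves $\Lambda=2(1-r)^2/r$ [18]. Since $\mu=K_1/K_2$, for $\varepsilon=0$ we obtain
$$\kappa=\tfrac32\Big(k^2\sqrt{1+8/\Lambda}-1\Big).$$
The mean-square error is bounded for every $\Lambda$ exactly when $k\ge\sqrt{7/3}\approx1.528$. For the customary $k=1.345$, it tends to infinity whenever $\Lambda\ge12.1$, even when the data follow the nominal Gaussian model.

**Correlated acceleration.** Let
$$A=\begin{pmatrix}1&1&1/2\\0&1&1\\0&0&\lambda\end{pmatrix},\qquad0<\lambda<1,$$
with measured position and fixed noise variances, the process noise driving the third coordinate. As $\lambda\to1$, the Riccati solution converges to that of the constant-acceleration model, so the $\theta_j$ stay away from $1$. Hence $\mu\to-\infty$. For $\lambda$ close enough to $1$, filter (19) therefore diverges almost surely for *every* finite threshold $k$. For $\varepsilon=0$, Theorem 2 gives the same conclusion at $\lambda=1$.

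## 5 Conclusion

For constant-weight proximal observers with a saturating loss, the number of integrators determines the cost of robustness. One integrator leaves exponential moments. Two produce a power law, null recurrence or divergence, according to the exponent (6). Three or more produce divergence, and this persists for every subquadratic loss.

The results are asymptotic, and with a high clipping threshold the first large excursion may take a very long time to occur. We have not treated coupled outputs, unit-circle eigenvalues other than $1$, adaptive weights, or unbounded influence functions when $d=2$.

## Appendix A. Proof of Lemma 3

We treat $s_0>0$, the other case being identical. Put $N=\lfloor R^{0.7}\rfloor$. Whenever the process noise is $\tilde O(1)$ up to time $2N$, boundedness of $\xi_t$ alone gives
$$\Delta s_t=-R+\tilde O(N)\quad(t<2N),\qquad\vartheta=N+\tilde O(R^{0.4}).\tag{20}$$

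Solving (2) yields
$$s_t=c^\top A^te_0-\sum_{j<t}c^\top A^{t-j}L\,\xi_j+Y_t,\qquad Y_t=\sum_{j<t}c^\top A^{t-1-j}w_j .$$
Here $\|A^i\|\le C(1+i)$, the differences $A^{i+1}-A^i$ are bounded, and $\operatorname{Var}Y_N\sim qN^3/3$.

Let $Z=Y_N/\sqrt{\operatorname{Var}Y_N}$ and $w_j^\circ=w_j-Z\,\mathbb E[w_jZ]$. The Gaussian variable $Z$ is independent of $(w^\circ,v)$, and $\mathbb E[w_jZ]=O(N^{-1/2})$. Thus $Y_t=Y_t^\circ+Zh_t$, where $h_t$ is deterministic and, for $t\le2N$,
$$h_N\asymp R^{1.05},\qquad|h_t|\le CR^{1.05},\qquad|\Delta h_t|\le CR^{0.35}.$$

Let $s_t^\circ$ be the output of (2) driven by $w^\circ$ and the same $v$, from the same initial state. Let $\vartheta^\circ$ be its crossing time. Put $D=R^{1.06}$ and
$$\Xi=\sum_{t<2N}\big[\varphi(s_t^\circ+D+v_t)-\varphi(s_t^\circ-D+v_t)\big].$$
The event $\Omega^\circ=\{\max_{j<2N}\|w^\circ_j\|\le\log R\}$ holds w.o.p. On it, $s^\circ_t$ decreases by at least $R/2$ per step. Since $v_t$ is independent of $(s_t^\circ,\Omega^\circ)$ and $df$ has mass $2$,
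$$\mathbb E[\Xi;\Omega^\circ]=\mathbb E\Big[\sum_{t<2N}\big(f(s_t^\circ+D)-f(s_t^\circ-D)\big);\Omega^\circ\Big]\le2\Big(\frac{4D}R+1\Big).$$
Hence, with probability $1-O(R^{-0.06})$, the event $\Omega^\circ$ holds, $\Xi\le R^{0.12}$ and $|Z|\le\log R$. We work on this event.

If $|s_j-s_j^\circ|\le D$ for all $j<t$, monotonicity of $\varphi$ gives $\sum_{j<t}|\xi_j-\xi_j^\circ|\le\Xi$. Therefore
$$|s_t-s_t^\circ-Zh_t|\le CN\Xi=O(R^{0.82}),\tag{21}$$
which implies $|s_t-s_t^\circ|\le D$. By induction, (21) holds for all $t\le2N$. In particular $\vartheta-\vartheta^\circ=O(R^{0.06})$.

Evaluate the interpolated form of (21) at $\vartheta$. By (20),
$$h_\vartheta=h_N+\tilde O(R^{0.75}),\qquad s^\circ_\vartheta=x-R(\vartheta-\vartheta^\circ)+\tilde O(R^{0.76}).$$
It follows that
$$\vartheta=\vartheta^\circ+Zh_N/R+O(R^{-0.18}).$$

Given $\vartheta^\circ$, the variable $\vartheta^\circ+Zh_N/R$ is Gaussian with standard deviation of order $R^{0.05}$. Its fractional part is thus within $O(R^{-0.05})$ of uniform in total variation. The error term changes the fractional part by $O(R^{-0.18})$, except when this variable lies that close to an integer. That exception has probability $O(R^{-0.05})$, and the lemma follows. ∎

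## Appendix B. Proof of Lemma 5

Let $P(t)=\sum_{j=1}^{d-1}\eta^{(j)}(0)t^j/j!$. Then
$$\eta(t)=P(t)-\frac a{(d-1)!}\int_0^t(t-r)^{d-1}\alpha(r)\,dr.\tag{22}$$
Thus $\eta\le P$, and $\eta(t)\ge t^{d-1}/(d-1)!-Ct^d$ for $t\le1$. So there are uniform constants $t_1,\delta>0$ such that $\eta$ cannot return to zero before $3t_1$, and $\eta\ge2\delta$ on $[t_1,3t_1]\cap[0,t_*]$.

Each derivative $\eta^{(j)}$, $1\le j<d$, stays negative once it has become negative. This holds for $j=d-1$ by monotonicity. If a lower derivative is negative, the next one was negative at an earlier time, and downward induction applies. In particular, $\eta$ is concave after any time at which $\eta'<0$.

While $\eta\ge\delta$, the force $\alpha$ is bounded below, and the integral in (22) grows like $t^d$. Hence, unless the arc has already ended, $\eta$ falls to $\delta$ by a uniformly bounded time $t_2$. By then its slope has been at most $-\delta/t_2$. Concavity gives $t_*\le2t_2$, and the bounds on the derivatives follow from (22). This proves (a).

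Suppose now that $\eta(t_*)=0$. Since $P$ has nonnegative coefficients and degree at most $d-1$,
$$t^jP^{(j)}(t)\le\frac{(d-1)!}{(d-1-j)!}P(t),\qquad tP'(t)\le(d-1)P(t)-(d-2)\eta'(0)t .$$
Differentiate (22) and eliminate $P(t_*)$ using $\eta(t_*)=0$. For $1\le j<d$ this gives
$$-\eta^{(j)}(t_*)\ge\frac a{(d-1-j)!}\int_0^{t_*}(t_*-r)^{d-1-j}\Big[1-\Big(1-\frac r{t_*}\Big)^j\Big]\alpha(r)\,dr .$$
When $j=1$, the term $(d-2)\eta'(0)$ may be added to the right side. The interval $[t_1,2t_1]$ contributes a uniformly positive amount to each integral. Since $d\ge3$, this proves (b). ∎
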